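# Exponential Inapproximability of Piecewise Linear Knapsack by Deterministic Truthful Auctions That Do Not Over-Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Winner determination in a volume discount procurement auction is a nonconvex piecewise linear knapsack problem, and it has a fully polynomial time approximation scheme. This paper asks how much of that guarantee survives when the cost curves are private and the auction has to be truthful. We study deterministic auctions that buy $B$ units from $N$ suppliers with nondecreasing cost curves, and prove three results. (1) Unless P = NP, no truthful polynomial time auction that orders at most $B/(2N)$ surplus units approximates the minimum cost within $2^{\mathrm{poly}(N,\log B)}$. This holds even for step function bids with four steps. (2) Let $B\ge 3N$. A truthful auction with a finite approximation ratio, which never adds a second supplier to one that delivers the whole demand, is a weighted Vickrey-Clarke-Groves auction, up to ties, on all profiles where every supplier is indispensable in a quantified sense. (3) If such an auction also gives single-supplier awards only to a lowest weighted quote, the same conclusion holds on every profile with a unique weighted optimum. None of the results assumes non-bossiness, independence of irrelevant alternatives, or scale invariance.

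## Keywords

Piecewise linear knapsack problems, procurement auctions, truthful mechanisms, Roberts' theorem, hardness of approximation.

## Acronyms

| | |
|---|---|
| PLKP | Piecewise Linear Knapsack Problem |
| FPTAS | Fully Polynomial Time Approximation Scheme |
| VCG | Vickrey-Clarke-Groves |
| IIA | Independence of Irrelevant Alternatives |

## 1 Introduction

A buyer needs $B$ units of a good, and each of $N$ suppliers quotes a piecewise linear cost curve, possibly with jumps. Finding the cheapest way to meet the demand is the nonconvex piecewise linear knapsack problem (PLKP). Kameshwaran and Narahari [9] studied it as the winner determination problem of volume discount auctions. They gave formulations, exact algorithms, and an FPTAS.

These algorithms minimize the *reported* cost. Their guarantees apply to the true cost only if suppliers report truthfully. The VCG auction makes truthful reporting a dominant strategy, but it needs an exact solution of an NP-hard problem. It is therefore natural to look for an auction that is truthful, fast, and nearly optimal.

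### 1.1 Truthful Approximation of Knapsack Problems

Kothari, Parkes, and Suri [11] combined an FPTAS for piecewise bids with VCG payments. The resulting auction is only approximately truthful. Briest, Krysta, and Vöcking [1] obtained an exactly truthful FPTAS for single-minded bidders, each of whom names one quantity and one price. For *selling* identical units to bidders with several offers each, Dobzinski and Nisan [4] gave a truthful polynomial time approximation scheme.

On the negative side, Nisan and Ronen [14] showed, for a broad class of cost minimization problems, that a truthful mechanism *with VCG-type payments* is either optimal or has an unbounded ratio. Their result leaves open whether other payments can help. Polynomial lower bounds that do not restrict the payments are known for public projects [15] and for submodular combinatorial auctions [7]. These are problems with many distinct goods, and neither has an approximation scheme unless P = NP.

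### 1.2 Contributions and Outline

We show that no choice of payments helps a deterministic auction for PLKP, as long as the auction does not place large redundant orders.

- Section 2 defines the model and the *overlap* of an auction, which measures redundant ordering. Section 3 associates a number with each supplier: the highest lump sum that it could quote and still win the whole order.

- Section 4 contains the main argument. When every supplier is indispensable, these numbers must move together, and this forces them to be linear in the bids.

- Section 5 derives two characterizations of truthful auctions with overlap zero and finite ratio. Theorem 1 concerns profiles in which all suppliers are indispensable. Theorem 2 concerns all profiles with a unique weighted optimum, under an additional condition on single-supplier awards.

- Section 6 proves the main result, Theorem 3. Unless P = NP, deterministic truthful polynomial time auctions with overlap at most $B/(2N)$ cannot achieve ratio $2^{\mathrm{poly}(N,\log B)}$. Without truthfulness there is an FPTAS with overlap zero. Section 7 concludes.

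## 2 The Piecewise Linear Procurement Problem

There are $N\ge2$ suppliers and an integer demand $B$. The *bid* of supplier $j$ is a function $Q_j:\{0,\dots,B\}\to\mathbb Q$ with
$$0=Q_j(0)<Q_j(1)\le\dots\le Q_j(B).$$
It is encoded by its linear pieces, with numbers in binary. Unlike [9], we allow pieces of slope zero, such as a fixed price for any load up to a full truck. We do not need minimum quantities or capacity limits.

A *$k$-step bid* takes at most $k$ distinct positive values. The bid $\langle a,s,x\rangle$ costs $s$ for $1\le q\le a$ and $x$ for $q>a$. All our results hold both for auctions that accept all bids and for auctions that accept only four-step bids.

An *allocation* is a vector $q\in\{0,\dots,B\}^N$ with $\sum_jq_j\ge B$. Its cost under the profile $Q=(Q_1,\dots,Q_N)$ is $\sum_jQ_j(q_j)$. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $Q_{-j}$ | bids of the suppliers other than $j$ |
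| $Z(Q)$ | minimum cost of an allocation |
| $Z_{-j}(b;Q)$ | minimum cost of at least $b$ units from the suppliers other than $j$ |
| $Z^\lambda,\ Z^\lambda_{-j}$ | the same minima with each $Q_k$ multiplied by $\lambda_k$ |
| $Q_j\wedge x$ | the capped bid $q\mapsto\min\{Q_j(q),x\}$ |
| $e_j$ | the $j$-th unit vector |

*Table 1: Notation. The profile is omitted when it is clear.*

An *auction* is a deterministic map from profiles to allocations and real payments. It is *truthful* if, whatever the others bid, each supplier maximizes its payment minus its true cost by bidding its true cost curve. It has *ratio* $\rho\ge1$ if its allocation always costs at most $\rho Z(Q)$. The ratio may depend on $N$ and $B$, but not on the bids. Individual rationality is not required.

**Definition 1 (Overlap).** *An auction has overlap at most $L$ if $q_j=B$ implies $q_k\le L$ for all $k\ne j$. It is exclusive if it has overlap $0$.*

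### 2.1 Motivation for the Overlap Condition

The condition restricts an auction only when one supplier already delivers the whole demand. An auction that buys exactly $B$ units is exclusive. So is one that may buy a surplus but never hires a supplier whose entire order is unnecessary. An auction that buys at most $B+L$ units has overlap at most $L$.

For an algorithm the condition is free, since surplus units can be dropped without raising the cost. Step bids give a minimum-cost multiple choice knapsack problem, which has an FPTAS (see [2] for a recent one). That FPTAS can therefore be made to buy exactly $B$ units.

### 2.2 Related Characterizations

For positive weights $\lambda$, a *weighted VCG auction* minimizes $\sum_j\lambda_jQ_j(q_j)$ and pays supplier $j$
$$h_j(Q_{-j})-Z^\lambda_{-j}(B-q_j)/\lambda_j,\tag{1}$$
where $h_j$ is arbitrary. Such an auction is truthful and exclusive.

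Roberts [16] proved that, with unrestricted valuations and at least three attainable outcomes, every truthful mechanism optimizes an affine function of the bids. His theorem does not apply here, because a supplier cares only about its own quantity. In particular, a supplier may be *bossy*: it may change the awards of others without changing its own.

The closest earlier work is by Lavi, Mu'alem, and Nisan [12]. They obtain affine characterizations for auctions under an IIA assumption, which can be dropped for two bidders when all goods are allocated. Related results assume stability [6], non-bossiness [13], or two bidders and scale invariance [5]. Two-bidder results cannot give our hardness theorem, because PLKP with a fixed number of suppliers is solvable in polynomial time.

We borrow three ideas. The description of truthful auctions by menus is standard (see [5]). Deriving linearity from a comparison of three outcomes goes back to [16, 12]. Two-player restrictions of a many-player mechanism are also central to [3]. The new ingredients are the use of capped bids to compare suppliers despite bossiness, and the argument that joins the pairwise comparisons into one weight vector.

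## 3 Menus and Values

In Sections 3 to 5 we fix $N$, $B$, and a truthful auction with finite ratio $\rho$.

**Proposition 1.** *For every $j$ and $Q_{-j}$ there is a nonincreasing function $R_j(q)=R_j(q;Q_{-j})$ such that, for every bid $Q_j$, the awarded quantity $q_j$ minimizes $Q_j(q)+R_j(q)$, and the payment has the form $h_j(Q_{-j})-R_j(q_j)$. Moreover,*
$$Z_{-j}(B-q)/\rho\le R_j(q)\le\rho Z_{-j}(B-q).\tag{2}$$

*Proof:* See Appendix.

In particular, $R_j(B)=0$ and $R_j(q)>0$ for $q<B$. Call $Q_j(q)+R_j(q)$ the *score* of $q$. The *value* of supplier $j$ is its minimum score,
$$V_j(Q)=\min_q\{Q_j(q)+R_j(q)\}.$$
Since $Z=\min_q\{Q_j(q)+Z_{-j}(B-q)\}$, inequality (2) gives
$$Z(Q)/\rho\le V_j(Q)\le\rho Z(Q).\tag{3}$$

The value can be observed through the allocation alone.

**Proposition 2.** *Let $j$ bid $Q_j\wedge x$ against $Q_{-j}$, where $x>0$.*

1. *If $j$ is awarded $q<B$, then $Q_j(q)<x$.*
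2. *If $x<V_j(Q)$, then $j$ is awarded $B$.*
3. *If $V_j(Q)<\min\{x,Q_j(B)\}$, then $j$ is not awarded $B$.*

*Proof:* Under the capped bid, $B$ has score $\min\{x,Q_j(B)\}\le x$. A quantity $q<B$ with $Q_j(q)\ge x$ has score $x+R_j(q)>x$, which proves part 1. Hence an awarded $q<B$ has its uncapped score, which is at least $V_j(Q)$. This proves part 2. Part 3 holds because capping does not raise the minimum score. ■

## 4 Linearity of the Values

Assume in this section that the auction has overlap at most an integer $L\ge0$, and that $B\ge N(L+2)$. If $L=0$, put $\varepsilon=0$. Otherwise fix any rational $\varepsilon>0$.

A quantity is *small* if it is at most $L$, and *large* otherwise. A bid is *standard* if it equals $\varepsilon$ on $1,\dots,L$ and exceeds $\varepsilon$ on all large quantities. When $L=0$, every bid is standard and the only small quantity is $0$.

The minimum score of a small quantity is the same for all standard bids of $j$. Denote it by $\ell_j(Q_{-j})$. To *shift* a bid by $t$ is to add $t$ to the costs of its large quantities. For $x>\varepsilon$, write $\bar x=\langle L,\varepsilon,x\rangle$. All caps and shifts are rational.

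### 4.1 Comparing Two Suppliers

**Definition 2 (Essential profile).** *A profile of standard bids is essential if $Z_{-j}(B-L)>\rho^2Z$ for all $j$.*

An allocation that gives $j$ a small quantity costs at least $Z_{-j}(B-L)$. At an essential profile, therefore, everybody is awarded a large quantity, and so nobody is awarded $B$. Since $Q_j(B)\ge Z_{-k}(B-L)$ for $k\neq j$, we also have
$$\varepsilon<V_j(Q)<Q_j(B).\tag{4}$$

**Proposition 3.** *If two essential profiles $Q,Q'$ agree outside $\{i,j\}$, then*
$$\big(V_i(Q')-V_i(Q)\big)\big(V_j(Q')-V_j(Q)\big)\ge0.$$

*Proof:* Take $i=1$ and $j=2$, and suppress the other bids. We first show that
$$\ell_1(\bar y)\le V_1(Q)\qquad\text{whenever }\varepsilon<y<V_2(Q).\tag{5}$$

Choose $x>V_1(Q)$ and $y<y'<V_2(Q)$. Let $Q_1^+$ be $Q_1$ shifted by $\eta$, and let $Q_2^-$ be $Q_2$ shifted by $-\eta$. Take $\eta>0$ so small that $Q_2^-$ is standard and
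$$V_1(Q)+\eta<x,\qquad y'<V_2(Q)-\eta,\qquad \rho\,(Z(Q)+\eta)<\min_kZ_{-k}(B-L;Q)-\eta.$$
Put $A=Q_1^+\wedge x$ and $C=Q_2^-\wedge y'$. Note that $C(B)=y'$.

The following holds at both $(A,Q_2)$ and $(A,C)$:

> $(*)$ If neither 1 nor 2 is awarded $B$, then both are awarded large quantities.

Indeed, by Proposition 2(1), no cap then affects the cost of the awarded allocation. If $k\in\{1,2\}$ had a small quantity, this cost would be at least $Z_{-k}(B-L;Q)-\eta$. The optimum is at most $Z(Q)+\eta$, so the ratio would be violated.

*Step 1: at $(A,C)$, supplier 2 is awarded a large quantity.* We have $V_1(Q_1^+,Q_2)\le V_1(Q)+\eta$. By (4) and Proposition 2(3), supplier 1 is not awarded $B$ at $(A,Q_2)$. By $(*)$, supplier 2 is awarded a large quantity $a$ there, possibly $B$. Hence
$$C(a)+R_2(a;A)<Q_2(a)+R_2(a;A)\le\ell_2(A),$$
which proves the step.

*Step 2: at $(A,C)$, supplier 2 is awarded $B$.* Suppose not. By Step 1 and the overlap condition, supplier 1 is not awarded $B$ either. By $(*)$ it is awarded a large $b<B$, and $A(b)=Q_1(b)+\eta$ by Proposition 2(1). Thus
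$$Q_1(b)+R_1(b;C)<\ell_1(C),$$
so supplier 1 is awarded a large quantity at $(Q_1,C)$. However, $V_2(Q_1,Q_2^-)\ge V_2(Q)-\eta>y'$. By Proposition 2(2), supplier 2 is awarded $B$ at $(Q_1,C)$. This violates the overlap condition.

*Step 3: proof of (5).* Step 2 gives $\ell_2(A)\ge y'>y$. At $(A,\bar y)$, the quantity $B$ is therefore the unique minimizer of the score of supplier 2. So supplier 1 is awarded a small quantity, and $\ell_1(\bar y)\le A(B)\le x$. Letting $x$ decrease to $V_1(Q)$ proves (5).

Now suppose that the proposition fails. After exchanging $Q$ and $Q'$ if necessary, there are rationals $x,y$ with
$$V_1(Q)<x<V_1(Q'),\qquad V_2(Q')<y<V_2(Q).$$
By (5), $\ell_1(\bar y)<x$. Applying (5) to $Q'$ with the suppliers exchanged gives $\ell_2(\bar x)<y$. So both suppliers are awarded small quantities at $(\bar x,\bar y)$. That allocation has the same cost under $Q$, and this cost exceeds
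$$\rho^2Z(Q)\ge\rho V_2(Q)>\rho y.$$
But supplier 2 offers all $B$ units for $y$, so the ratio is violated. ■

Proposition 3 compares only signs. A supplier's own shift changes its value one for one, and this turns the comparison into an exact relation.

**Proposition 4.** *Let $i\ne j$, and let $I_i,I_j$ be closed intervals of positive length with rational endpoints. Suppose that shifting $Q_i$ by $t_i$ and $Q_j$ by $t_j$ gives an essential profile for all rational $(t_i,t_j)\in I_i\times I_j$. Then there is $\mu>0$ such that, on these profiles,*
$$V_i=t_i+\mu t_j+\text{const},\qquad V_j=t_j+t_i/\mu+\text{const}.$$

*Proof:* See Appendix.

**Proposition 5.** *If two essential profiles $Q,Q'$ differ only in the bid of $j$, then for every $i$ the difference $D_i=V_i(Q')-V_i(Q)$ has the same sign (positive, zero, or negative) as $D_j$.*

*Proof:* Let $i\neq j$. Sufficiently small shifts of $Q$ are essential. Shift $Q_j$ by $t$ and compare the result with $Q'$. Propositions 3 and 4 give
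$$(D_i-\mu t)(D_j-t)\ge0$$
for all rational $t$ near $0$. Taking $t=0$ excludes opposite signs. If exactly one of $D_i,D_j$ is nonzero, a small $t$ with the sign of that one violates the inequality. ■

A supplier may thus be bossy about quantities, but on essential profiles it cannot change another supplier's value without changing its own.

### 4.2 Profiles with One Relevant Price per Supplier

Call a nonnegative integer vector $u$ a *cover* if
$$\sum_ku_k\ge B\qquad\text{and}\qquad\sum_{k\ne j}u_k\le B-L-1\quad\text{for all }j.$$
Call it *strong* if all the latter sums are at most $B-L-2$. Every cover satisfies $L<u_j<B$.

Let $[a,s,x]$ be the standard bid that costs $s$ for $L<q\le a$ and $x$ for $q>a$. For a cover $u$, let $T(u,s,x)$ be the profile of bids $[u_j,s_j,x_j]$. In this notation we always require
$$s_j>\varepsilon\ \text{ for all } j,\qquad \min_jx_j>\rho^2\sum_js_j.$$
Then $Z=\sum_js_j$ and $Z_{-j}(B-L)\ge\min_kx_k$, so the profile is essential.

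**Proposition 6.** *There is a matrix $(\mu_{ij})$, with $\mu_{ii}=1$ and all entries in $[1/\rho,\rho]$, such that for every strong cover $u$,*
$$V_i(T(u,s,x))=\sum_j\mu_{ij}s_j+\gamma_i(u),\qquad|\gamma_i(u)|\le\rho N\varepsilon.\tag{6}$$

*Proof:* First fix any cover $u$. By the ratio, supplier $j$ is awarded at most $u_j$ units. Raising $x_j$ therefore leaves $V_j$ unchanged, and by Proposition 5 it leaves all values unchanged. Hence $V_i=F_i(s)$ does not depend on $x$.

Apply Proposition 4 to arbitrary rectangles, taking $x$ large enough. It shows that $F_i$ is affine in each coordinate separately. By interpolation, $F_i$ is a polynomial. The same proposition gives
$$\frac{\partial F_i}{\partial s_i}=1,\qquad\frac{\partial F_i}{\partial s_j}\cdot\frac{\partial F_j}{\partial s_i}=1.$$
Two polynomials whose product is $1$ are constant. Thus
$$F_i(s)=\sum_j\mu_{ij}(u)s_j+\gamma_i(u),\qquad \mu_{ij}(u)\mu_{ji}(u)=1.$$
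In (3), letting $s_j\to\infty$ gives $1/\rho\le\mu_{ij}(u)\le\rho$. Letting all coordinates of $s$ decrease to $\varepsilon$ gives the bound on $\gamma_i(u)$.

Next suppose that $u$ and $u+e_k$ are both covers. Passing from $u$ to $u+e_k$ lowers the bid of $k$, so $V_k$ does not increase. By Proposition 5, no value increases. Letting $s_j\to\infty$ shows that $\mu_{ij}(u+e_k)\le\mu_{ij}(u)$ for all $i,j$. Both matrices satisfy $\mu_{ij}\mu_{ji}=1$, so they are equal.

It remains to connect all strong covers by such steps. Decreasing coordinates takes any strong cover to one with sum $B$. These are exactly the vectors with sum $B$ and all coordinates at least $L+2$. Given two of them, $u\ne u'$, choose $j,k$ with $u_j<u'_j$ and $u_k>u'_k$. Then $u+e_j$ is a cover, and $u+e_j-e_k$ is a strong cover with sum $B$ that is closer to $u'$. ■

### 4.3 Tight Profiles

**Definition 3 (Tight profile).** *A profile of standard bids is tight if $Z_{-j}(B-L-1)>\rho^4Z$ for all $j$.*

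A tight profile may have exponentially many competitive allocations. The definition only says that all of them use every supplier. Write $\mu_i$ for row $i$ of the matrix in Proposition 6.

**Proposition 7.** *Let $Q$ be tight, let $q$ be the awarded allocation, and let $l$ be any supplier. There is an allocation $u$ with $u_l=q_l$ such that, for every $i$,*
$$\sum_j\mu_{ij}Q_j(u_j)-\rho N\varepsilon\ \le\ V_i(Q)\ \le\ Z^{\mu_i}(Q)+\rho N\varepsilon.\tag{7}$$
*In particular, $|V_i(Q)-Z^{\mu_i}(Q)|\le\rho N\varepsilon$.*

*Proof:* Tightness has two immediate consequences.

- (a) A standard profile $Q'\ge Q$ with $Z(Q')\le\rho^2Z(Q)$ is essential.
- (b) An allocation that costs at most $\rho^4Z(Q)$ under $Q$ is a strong cover.

Fix a rational $X>\rho^3\sum_jQ_j(B)$. For $L<a<B$, to *pin* $j$ at $a$ is to replace $Q_j$ by $[a,Q_j(a),X]$. Pinning lowers no cost and preserves the cost of $a$.

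For the upper bound, let $a$ be an allocation attaining $Z^{\mu_i}(Q)$. Its unweighted cost is at most $\rho^2Z(Q)$, so it is a strong cover by (b). Pin each $j$ at $a_j$, one at a time. All the profiles are essential by (a). The value of the pinned supplier does not decrease, so by Proposition 5 neither does $V_i$. Applying (6) to the last profile gives the upper bound.

For the lower bound, pin the suppliers one at a time, starting with $l$. This time pin $j$ at the quantity $u_j$ that it is awarded in the current profile. We claim that all these profiles are essential and have the same values as $Q$. Suppose that this holds before $j$ is pinned. Then $L<u_j<B$, and pinning preserves $V_j$ because $u_j$ minimizes the score. By (3), the new optimum is at most $\rho V_j(Q)\le\rho^2Z(Q)$. The new profile is essential by (a), and Proposition 5 shows that all values are preserved.

At the last profile, the awarded allocation costs at most $\rho^3Z(Q)<X$. It therefore gives each $j$ a large quantity of at most $u_j$. Hence
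$$\sum_ju_j\ge B,\qquad \sum_jQ_j(u_j)\le\rho^3Z(Q).$$
By (b), $u$ is a strong cover, and (6) gives the lower bound for all $i$ at once. ■

## 5 Characterization of Exclusive Auctions

### 5.1 Indispensable Suppliers

**Theorem 1.** *Let $N\ge2$ and $B\ge3N$. For every deterministic, truthful, exclusive auction with finite ratio $\rho$, there are weights $\lambda\in[1/\rho,\rho]^N$ with the following property. At every profile with*
$$Z_{-j}(B-1)>\rho^4Z\quad\text{for all }j,$$
*each supplier is awarded its quantity in some allocation minimizing $\sum_j\lambda_jQ_j(q_j)$, and is paid according to (1). If the minimizer is unique, the auction outputs it.*

*Proof:* Use Proposition 7 with $L=\varepsilon=0$. Both inequalities in (7) become equalities. So at every tight profile, a single allocation is optimal for all the rows $\mu_i$ simultaneously.

Suppose that two rows $\mu_i,\mu_{i'}$ are not proportional. Then there are $j\ne k$ and positive rationals $d_j,d_k$ with
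$$\mu_{ij}d_j>\mu_{ik}d_k,\qquad\mu_{i'j}d_j<\mu_{i'k}d_k.$$
Choose an integer vector $v$ with sum $B-1$, with $v_j\ge2$, and with all other coordinates at least $3$. Let every supplier $r$ charge $1$ for up to $v_r$ units. Let $j$ charge $1+d_j$ for $v_j+1$ units, and let $k$ charge $1+d_k$ for $v_k+1$ units. All other positive quantities cost $X$.

Without any one supplier, at most $B-2$ units are offered at prices below $X$. For large $X$ the profile is therefore tight. Its unique $\mu_i$-optimum is $v+e_k$, and its unique $\mu_{i'}$-optimum is $v+e_j$. This is a contradiction.

Put $\lambda_j=\mu_{1j}$. Since the rows are proportional and $\mu_{ii}=1$, we have $\mu_{ij}=\lambda_j/\lambda_i$. By (7), each $q_l$ extends to a $\lambda$-optimal allocation, and $\lambda_lV_l=Z^\lambda$. Thus
$$R_l(q_l)=V_l-Q_l(q_l)=Z^\lambda_{-l}(B-q_l)/\lambda_l,$$
and Proposition 1 gives the payment. ■

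### 5.2 Arbitrary Profiles

When a supplier is dispensable, statement $(*)$ can fail, and the proof of Theorem 1 does not apply. We have not obtained a characterization on these profiles without a further assumption. The next theorem shows that it is enough to control single-supplier awards.

**Theorem 2.** *Consider a deterministic, truthful, exclusive auction with finite ratio, and positive weights $\lambda$. Suppose that $q_j=B$ implies $\lambda_jQ_j(B)\le\lambda_kQ_k(B)$ for all $k$. Then, at every profile with a unique $\lambda$-optimal allocation, the auction outputs that allocation and pays according to (1).*

*Proof:* See Appendix.

With equal weights, the assumption says that a sole supplier must have a lowest quote for the whole order. Theorem 2 is not used in the next section.

## 6 Inapproximability

We now consider a family of auctions, one for each $(N,B)$, whose allocations are computed by one algorithm. The payments need not be computable.

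### 6.1 An Exact Knapsack Algorithm from an Approximate Auction

An instance of the minimum knapsack problem has $N\ge2$ items with positive integer weights $w_j$ and costs $p_j$, and an integer demand $1\le D\le W=\sum_jw_j$. Computing
$$z^*=\min\Big\{\sum_{j\in S}p_j:\ \sum_{j\in S}w_j\ge D\Big\}$$
is NP-hard [10]. Set
$$b=2W+4,\qquad B=Nb+D,\qquad L=\lfloor B/(2N)\rfloor,\qquad M=N+\sum_jp_j.$$

Suppose that the auction for $(N,B)$ is truthful, has overlap at most $L$, and has integer ratio $\rho$. Since $B\ge4N$, we have $B\ge N(L+2)$. Apply Section 4 with $\varepsilon=1/(8\rho N)$, and write $\lambda_j=\mu_{1j}$.

For an essential profile $Q$, let `value`$(Q,\delta)$ be the following procedure. It bisects $[0,Q_1(B)]$, running the auction on $(Q_1\wedge x,Q_{-1})$ at each midpoint $x$ and testing whether supplier 1 is awarded $B$. By Proposition 2 and (4), it finds $V_1(Q)$ within $\delta$ after $O(\log(2+Q_1(B)/\delta))$ runs.

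The algorithm below first measures the weights of the auction and then cancels them.

**Algorithm 1** `EXACT-KNAPSACK`

1. Choose a strong cover $u$ with sum $B$. Let $x$ have all coordinates $2\rho^2(N+1)$, and let $\delta=1/(16\rho M)$.
2. For each $j$, compute
$$\texttt{value}(T(u,\mathbf 1+e_j,x),\delta)-\texttt{value}(T(u,\mathbf 1,x),\delta).$$
Let $\hat\lambda_j$ be the point of $[1/\rho,\rho]$ nearest to this number.
3. With $X=2\rho^5M$, form the bids
$$Q_j(q)=\begin{cases}\varepsilon&1\le q\le L,\\ 1/\hat\lambda_j&L<q\le b,\\ (1+p_j)/\hat\lambda_j&b<q\le b+w_j,\\ X&b+w_j<q\le B.\end{cases}$$
4. Return the integer nearest to $\texttt{value}(Q,1/8)-N$.

**Theorem 3.** *Let $\pi$ be any polynomial. Unless $\mathrm P=\mathrm{NP}$, no deterministic truthful auction with overlap at most $B/(2N)$ computes its allocation in polynomial time and has ratio $2^{\pi(N,\log B)}$. This holds even if only four-step bids are accepted.*

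*Proof:* Suppose that such an auction exists. After enlarging $\pi$, we may take $\rho$ to be an explicit power of two with polynomially many bits. Algorithm 1 then runs in polynomial time and submits only four-step bids. We show that it returns $z^*$.

By (6), the difference estimated in Step 2 is exactly $\lambda_j$. Hence $|\hat\lambda_j-\lambda_j|\le2\delta$, and
$$|\lambda_j/\hat\lambda_j-1|\le\frac1{8M}.\tag{8}$$

We have $L\le b/2+D/4<b$ and $1/\hat\lambda_j>\varepsilon$, so the bids in Step 3 are standard. Without any one supplier, the number of units offered at prices below $X$ is at most $(N-1)b+W$. Moreover,
$$(B-L-1)-\big((N-1)b+W\big)\ \ge\ b/2+3D/4-W-1\ >\ 0.$$
Thus $Z_{-j}(B-L-1)\ge X$ for every $j$. Buying $b+w_j$ units from each $j$ shows that $Z\le\rho M$. The profile $Q$ is therefore tight.

An allocation that avoids the price $X$ gives every supplier a large quantity. Its set $S=\{j:q_j>b\}$ has total weight at least $D$. Conversely, every set of total weight at least $D$ arises from such an allocation. By (8), the $\lambda$-weighted cost of the allocation is within $1/8$ of $N+\sum_{j\in S}p_j$. An allocation that pays $X$ has weighted cost at least $X/\rho\ge2M$, so it is not $\lambda$-optimal. Hence
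$$|Z^\lambda(Q)-(N+z^*)|\le1/8.$$

Proposition 7 gives $|V_1(Q)-Z^\lambda(Q)|\le\rho N\varepsilon=1/8$. The number rounded in Step 4 is therefore within $3/8$ of $z^*$. ■

### 6.2 The Bound on the Ratio

Some upper limit on the ratio is needed in Theorem 3.

**Proposition 8.** *There is a deterministic, truthful, exclusive auction with ratio $2^B$ whose allocation is computable in polynomial time.*

*Proof:* Use weighted VCG with $\lambda_1=1$ and $\lambda_j=2^B$ for $j>1$. If $Q_1(B)<2^BQ_j(1)$ for all $j>1$, the optimum gives the whole order to supplier 1. This is automatically the case when $B$ exceeds the bit lengths of all the fractions $Q_1(B)/Q_j(1)$. Otherwise $B$ is polynomial in the input length, and the dynamic program over demands [8, 9] finds the optimum with $O(NB^2)$ operations on numbers of polynomial length. ■

## 7 Conclusions

PLKP is easy to approximate when the cost curves are known. When they are private, a deterministic truthful auction with overlap at most $B/(2N)$ reveals exact knapsack optima through its allocations, even if it promises only ratio $2^{\mathrm{poly}(N,\log B)}$. For this problem, the obstacle that Nisan and Ronen found for VCG-type payments thus applies to all payment rules.

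The theorem does not cover randomized auctions, approximately truthful auctions, or auctions with large overlap. It also does not cover bid languages that exclude step functions, such as concave curves. On the structural side, it remains open whether the conclusion of Theorem 1 holds at every profile with a unique weighted optimum. By Theorem 2, it would suffice to show that single-supplier awards always respect the weights of Theorem 1.

## Appendix

### Proof of Proposition 1

Fix $Q_{-j}$. By truthfulness, all bids that are awarded a quantity $r$ receive the same payment $p(r)$, and the awarded quantity maximizes $p(r)-Q_j(r)$ over the attainable $r$. The quantity $0$ is attainable, by any bid with $Q_j(1)>\rho Z_{-j}(B)$.

Let $P(q)$ be the largest $p(r)$ over attainable $r\le q$. Since $Q_j$ is nondecreasing,
$$p(q_j)-Q_j(q_j)\ge P(q)-Q_j(q)\quad\text{for all }q.$$
Taking $q=q_j$ shows that $p(q_j)=P(q_j)$. Put $h_j=P(B)$ and $R_j(q)=P(B)-P(q)$. It remains to prove (2) for $q<B$. Let $j$ bid $\langle q,\eta,x\rangle$ with $0<\eta<x$.

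If $x<R_j(q)$, every quantity up to $q$ has a higher score than $B$. So $j$ is awarded more than $q$, and the ratio gives $x\le\rho(\eta+Z_{-j}(B-q))$. Letting $\eta\to0$ and $x\to R_j(q)$ gives the upper bound. (If $R_j(q)=0$, that bound is trivial.)

If $x>R_j(q)+\eta$, every quantity above $q$ has a higher score than $q$. So the others supply at least $B-q$ units, and the ratio gives $Z_{-j}(B-q)\le\rho x$. The same limit gives the lower bound. ■

### Proof of Proposition 4

At an essential profile the minimum score is attained by a large quantity. Hence
$$V_i=t_i+f(t_j),\qquad V_j=t_j+g(t_i)$$
for real-valued functions $f,g$ on the rational points of $I_j$ and $I_i$, respectively. By Proposition 3, both functions are nondecreasing.

Let $\Delta_hf$ denote any increment $f(t+h)-f(t)$, and let $\Delta_kg$ denote any increment $g(t'+k)-g(t')$, with $h,k>0$. Applying Proposition 3 to the shifts $(t'+k,t)$ and $(t',t+h)$ gives
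$$(\Delta_hf-k)(h-\Delta_kg)\ge0.\tag{9}$$

If some $\Delta_kg$ were zero, every increment of $f$ would be at least $k$. A fine subdivision of $I_j$ shows that this is impossible. So $g$ is strictly increasing, and by symmetry so is $f$.

Divide $I_j$ into $n$ equal parts of length $h$. For large $n$, the smallest of the $n$ increments of $f$, say $\alpha$, is less than the length $|I_i|$. Suppose that another of these increments is $\alpha'>\alpha$. Choose rationals
$$\alpha<k<k'<\min\{\alpha',|I_i|\}.$$
Using (9) with both $\alpha$ and $\alpha'$ gives $\Delta_kg=h=\Delta_{k'}g$. Taking both increments from the left endpoint of $I_i$ contradicts strict monotonicity. So the $n$ increments of $f$ are equal.

Every rational point of $I_j$ belongs to arbitrarily fine subdivisions of this kind. Thus $f$ is affine, with some slope $\mu>0$. Likewise, $g$ is affine with some slope $\nu>0$. Now (9) says that $(\mu-r)(1-\nu r)\ge0$ for every positive rational $r=k/h$. This forces $\nu=1/\mu$. ■

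### Proof of Theorem 2

Multiply the bids of each supplier $j$, and its function $R_j$, by $\lambda_j$. All weights become $1$, the permitted prices remain dense, and (2) holds with a new finite $\rho$.

The assumption implies
$$R_j(0)\le Q_k(B)\quad\text{for all }k\ne j.\tag{10}$$
Otherwise $j$ would be awarded $B$ on bidding a constant between these two numbers.

Each part of the proof passes a violation from one supplier to another until none is left. The supplier that currently has the violation is the *holder*. Previous holders are *converted*, and the remaining suppliers are *fresh*. Fresh suppliers keep their original bids. A converted supplier $k$ bids $\langle u_k,s_k,x_k\rangle$ with $u_k<B$ and $s_k\le\eta$, for a small $\eta$ fixed in each part.

**Part 1: $R_i(q)\ge Z_{-i}(B-q)$ for all $i$, $q$, and $Q_{-i}$.**

Suppose not. Choose $0<g_0<\min_{k\ne i}Q_k(1)$ such that
$$R_i(q)<Z_{-i}(B-q)-g\tag{11}$$
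holds with $g=g_0$. Note that (11) forces $q<B$. Fix $0<\eta<g_0/(3N)$. Each round below passes (11) to a fresh supplier and decreases $g$ by $2\eta$. In the first $N$ rounds we therefore have $g-2\eta>N\eta$.

Let the holder $i$ bid $\langle q,s,x\rangle$, with $s\le\eta$ and
$$R_i(q)+\eta<x<R_i(q)+2\eta.$$
In the resulting allocation $a$ we have $a_i\le q$. So the other suppliers together incur a cost of at least
$$Z_{-i}(B-q)>x+g-2\eta.\tag{12}$$
By (10), each $j\ne i$ satisfies $Q_j(a_j)+R_j(a_j)\le x$. A converted supplier $k$ has $x_k\ge Z_{-i}(B-q)>x$, so it incurs a cost of at most $\eta$. By (12), some fresh $j$ has $a_j>0$.

Distinguishing whether $i$ supplies more than $q$ units, we obtain
$$Z_{-j}(B-a_j)\ge\min\{x,\ Z_{-i}(B-q)-Q_j(a_j)\}.$$
Since $R_j(a_j)\le x-Q_j(a_j)$, it follows that
$$Z_{-j}(B-a_j)-R_j(a_j)\ge\min\{Q_j(a_j),\ Z_{-i}(B-q)-x\}>g-2\eta.$$
Thus $j$ becomes the holder, with quantity $a_j$. In round $N$ there is no fresh supplier, a contradiction.

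**Part 2: if $Q$ has a unique optimal allocation $a$, then $V_i(Q)\le Z(Q)$ for all $i$.**

Let $A=\{j:a_j>0\}$. For the current profile, let $C$ be the cost of $a$, and let $C_{-i}=C-Q_i(a_i)$. Suppose that $V_i(Q)>Z(Q)$. Then the following hold initially for some $g=g_0>0$:

- (i) The holder $i$ satisfies $R_i(a_i)>C_{-i}+g$.
- (ii) For each fresh $j\in A$, every allocation that gives $j$ nothing costs more than $C+g$.

Fix $0<\eta<g_0/((\rho+1)N)$. Each round will decrease $g$ by $\eta$, so $g>\rho N\eta$ throughout.

By (i), $a_i<B$. Let $i$ bid $\langle a_i,s,x\rangle$, with $s\le\eta$ and $C_{-i}+g<x<R_i(a_i)$. Then $i$ is awarded $B$, and by exclusivity all the others are awarded nothing. The new cost of $a$ is $C'\le C_{-i}+\eta$.

Consider an allocation $d$ with $d_j=0$ for a fresh $j\in A$. If $d_i>a_i$, its new cost is at least $x>C_{-i}+g$. If $d_i\le a_i$, apply (ii) at the old profile to $d$ with $d_i$ raised to $a_i$. This shows that the suppliers other than $i$ cost more than $C_{-i}+g$ in $d$. So (ii) holds at the new profile with $g-\eta$ in place of $g$.

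A fresh $j\in A$ is awarded $0$, so Part 1 gives
$$Q_j(a_j)+R_j(a_j)\ge R_j(0)\ge Z_{-j}(B)>C'+g-\eta.$$
Thus $j$ satisfies (i) and can become the holder.

Eventually there is a holder $i$ and no fresh supplier in $A$. Then $C_{-i}\le N\eta$, and (2) gives $R_i(a_i)\le\rho N\eta<g$. This contradicts (i).

**Conclusion.** Let $q$ be the allocation awarded at a profile with the unique optimum $a$. By Parts 1 and 2, for every $j$,
$$Z\le Q_j(q_j)+Z_{-j}(B-q_j)\le Q_j(q_j)+R_j(q_j)=V_j\le Z.$$
Hence $q_j=a_j$ and $R_j(q_j)=Z_{-j}(B-q_j)$. Undoing the scaling gives (1). ■
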